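\documentclass[a4paper,10pt,preprint,3p]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,lmodern}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eu}{\mathrm{e}}
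\newcommand{\iu}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bmat}[1]{\begin{bmatrix} #1 \end{bmatrix}}

\begin{document}

\begin{frontmatter}
\title{Discrete-time port-Hamiltonian systems with constant interconnection:\\
A long-time energy balance for symplectic integration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kotyczka and Lef\`evre showed that Gauss-Legendre collocation gives port-Hamiltonian (PH) systems with quadratic energy an exact discrete energy balance. For other energies, the known bound on the balance error at time $t$ is $\cO(th^p)$, where $h$ is the step size and $p$ the order. For systems with a constant interconnection matrix, we construct a discrete-time Dirac structure which reduces this error to $\cO(h^p+t\,\eu^{-\gamma/h})$. The bound holds for any energy, input matrix and feedback law, as long as the numerical solution stays in a region near which these data are analytic and bounded. The numerical solution is unchanged. Only the discrete output is new: it combines the efforts of about $\gamma/h$ past and future steps. The result covers symplectic Runge-Kutta methods of order $p\ge2$ and, for partitioned interconnection matrices, all Lobatto IIIA/IIIB pairs. Examples show that neither the exponentially small term nor the constancy of the interconnection matrix can be dropped. We also prove that, with the original output and at least two collocation points, a storage element whose energy has a strict minimum is passive only if this energy is quadratic, whatever storage function is used.
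\end{abstract}
\begin{keyword}
Port-Hamiltonian systems, Dirac structures, symplectic Runge-Kutta methods, energy drift, passivity.
\end{keyword}
\end{frontmatter}

\section{Introduction}

A main reason for using \emph{symplectic} integrators is their behavior over long times. For an analytic Hamiltonian system, a symplectic Runge-Kutta (RK) method of order $p$ keeps the energy error of size $\cO(h^p)$ for times that are exponentially long in $1/h$, provided that the numerical solution stays in a compact set, see \cite{BG94} and \cite{HLW06}, Section IX.8.

\emph{Port-Hamiltonian} (PH) systems \cite{SJ14} exchange energy with their environment. Conservation is replaced by a \emph{balance} between the stored energy and the energy supplied through the ports. A discrete-time model must therefore specify an output in addition to the state update, and the accuracy of its balance depends on both.

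Kotyczka and Lef\`evre \cite{KL18} define discrete-time PH systems by collocation. They obtain a discrete-time \emph{Dirac structure} on each sampling interval if the interconnection matrix is constant or the Lagrange basis is orthogonal. For \emph{quadratic} energies they prove that Gauss-Legendre collocation, and no other collocation method, has an exact balance. For linear mechanical systems, they show that the $3$-stage Lobatto pair has a balance error $\cO(h^{5})$ per step. Mehrmann and Morandin \cite{MM19} treat descriptor systems with general energies and obtain an error $\cO(h^{p+1})$ per step for collocation methods, hence $\cO(th^p)$ at time $t$. To our knowledge, no better bound is available for symplectic schemes with general energies and inputs. The special case of weak Rayleigh damping is studied by backward error analysis in \cite{MS11}. Exact balances for general energies can be had by \emph{changing the integrator}, to discrete gradient, averaged vector field or Petrov-Galerkin schemes (\cite{CH11}, \cite{CH17}, \cite{GKT24}), or to splittings built from such steps \cite{MMBSG26}. These schemes give up symplecticity, which is in general incompatible with exact energy conservation \cite{GM88}.

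We keep the symplectic integrator and change the \emph{pairing} of efforts and flows. For a constant interconnection matrix, we replace the mass matrix of \cite{KL18} by an explicit banded operator, which couples each step to $N$ steps on either side and depends only on $N$ and the scheme. This gives a Dirac structure (Theorem \ref{thm:dirac}). For quadratic energies, its balance is exact with respect to a modified stored energy, also for the Lobatto pairs (Theorem \ref{thm:identity}). Our main result, Theorem \ref{thm:main}, concerns general energies. As long as the numerical solution stays in a region where the system and the input law are smooth with bounded derivatives, the balance error is $\cO(h^p+th^{2N})$ for each $N\ge p/2$. For bounded analytic data and $N=\lfloor\gamma/h\rfloor$ it is
\[
\cO\big(h^p+t\,\eu^{-\gamma/h}\big).
\]
The classical long-time estimate thus extends to open systems. The input need not be small, and the closed loop need not be Hamiltonian. The price is that the output of a step is available only $N$ steps later.

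The change of output is necessary. Theorem \ref{thm:rigid} strengthens the characterization of Gauss-Legendre collocation in \cite{KL18}: for a storage element whose energy has a strict minimum, an exact balance with the original output and \emph{any} storage function forces both the Gauss-Legendre points and a quadratic energy. For two or more stages, it also determines all passive cases. Theorem \ref{thm:drift} shows that, with the original output, a drift of order $th^{2s}$ does occur for the $s$-stage Gauss-Legendre method and every smooth non-quadratic energy.

Section \ref{sec:ph} fixes the system class. The Dirac structure and its energy balance are derived in Section \ref{sec:discrete}. Section \ref{sec:errors} analyzes the energy errors of the new and the original output. Section \ref{sec:examples} contains examples that can be evaluated in closed form, and Section \ref{sec:concl} concludes.

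Several of our tools were developed for closed systems. Modified energies are computed from finite differences along a trajectory in \cite{SH01} and \cite{MN14}. Multiplying a scheme by the derivative of an interpolated solution and collecting total derivatives is the technique of \cite{HL04}. High-order differences of the iterates of a near-identity map, and their estimation by complex analysis in the small parameter, are used in \cite{GV18} and \cite{GV24}. What we add is the pairing that turns such differences into a Dirac structure, and the proof that the resulting supplied and stored energies keep the full order $p$, uniformly in $N$ for analytic data.

\section{Finite-dimensional PH systems}
\label{sec:ph}

As in \cite{KL18}, the systems under study are
\begin{equation}
\label{eq:ph}
\dot x=J\nabla H(x)+G(x)u,\qquad y=G^T(x)\nabla H(x),
\end{equation}
with $x\in\IR^n$, $u,y\in\IR^m$ and $J=-J^T$. Unless stated otherwise, $J$ is \emph{constant}. It may be singular. Solutions satisfy
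\begin{equation}
\label{eq:balance}
H(x(t_2))-H(x(t_1))=\int_{t_1}^{t_2}\ip{y}{u}\,dt,
\end{equation}
where $\ip{\cdot}{\cdot}$ is the Euclidean product. We call $H$ \emph{quadratic} if it is a polynomial of degree at most two.

A \emph{Dirac structure} over an inner product space $\mathcal V$ is a subspace of $\mathcal V\times\mathcal V$ that equals its orthogonal complement with respect to the form $\ip{f}{e'}+\ip{f'}{e}$. The graph of a linear map $\mathcal V\to\mathcal V$ is a Dirac structure if and only if the map is skew-symmetric. With the \emph{flow} $f=-\dot x$ and the \emph{effort} $e=\nabla H(x)$, system \eqref{eq:ph} defines such a map $(e,u)\mapsto(f,y)$.

For the error estimates, the input is given by a law $u=\kappa(t,x)$. This includes open-loop signals, state feedback and resistive terminations. We fix a set $\cK\subset\IR^n$, not necessarily bounded, and use one of the following assumptions, for some $R>0$.
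\begin{itemize}
\item[(A1)] $H$, $G$ and $\kappa$ are $C^\infty$ on the $R$-neighborhood of $\IR\times\cK$. They are bounded there, and so is each of their derivatives.
\item[(A2)] $H$, $G$ and $\kappa$ extend to bounded holomorphic functions on the complex $R$-neighborhood of $\IR\times\cK$.
\end{itemize}
By Cauchy's estimates, (A2) implies (A1) with a smaller $R$.

\section{Discrete-time PH systems based on a banded pairing}
\label{sec:discrete}

We first recall the discrete dynamics and the output of \cite{KL18}. We then differentiate the stage values \emph{across} the sampling intervals, which leads to the new Dirac structure and its energy balance.

\subsection{Integration schemes}

Let $t^k=kh$, $k\in\IZ$, and let $x^k$ approximate $x(t^k)$. We consider $s$-stage schemes of order $p\ge2$ with weights $b\in\IR^s$ and $B=\operatorname{diag}(b)$, of one of two types.
\begin{itemize}
\item[(S1)] An RK method with matrix $A$, where $BA+A^TB=bb^T$. We put $\hat A=A$ and $\Pi=I_n$.
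\item[(S2)] A partitioned RK method with matrices $A,\hat A$, where $B\hat A+A^TB=bb^T$. The coordinates of $x$ form two groups, integrated with $A$ and $\hat A$ respectively, and both diagonal blocks of $J$ vanish. $\Pi$ denotes the projector onto the first group.
\end{itemize}
In (S2), $p$ is the order for general partitioned differential equations. Gauss-Legendre methods satisfy (S1) with $p=2s$, and Lobatto IIIA/IIIB pairs satisfy the coefficient condition in (S2) with $p=2s-2$.\footnote{See \cite{HLW06}, Sections II.1, II.2 and IV.2.} Time is treated as a variable of the first group, so the nodes are $c=A\one$ with $\one=(1,\dots,1)^T$.

The vectors $\bX^k$, $\ve^k$, $\vf^k$, $\vu^k$ stack the stage values $x_i^k$, the efforts $\nabla H(x_i^k)$, the flows and the inputs, $i=1,\dots,s$. Under an input law, the latter are $\kappa(t^k+c_ih,x_i^k)$. Let $\bG^k=\operatorname{blockdiag}(G(x_i^k))$ and
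\begin{gather*}
\bA=A\otimes\Pi+\hat A\otimes(I_n-\Pi),\qquad
\hat\bA=\hat A\otimes\Pi+A\otimes(I_n-\Pi),\\
\bB=B\otimes I_n,\qquad \bE=\one b^T\otimes I_n,\qquad \bJ=I_s\otimes J .
\end{gather*}
The scheme consists of the \emph{discrete dynamics}
\begin{equation}
\label{eq:dyn}
\bX^k=\one\otimes x^k-h\bA\vf^k,\qquad
\one\otimes(x^{k+1}-x^k)=-h\bE\vf^k
\end{equation}
and the \emph{structure equation}
\begin{equation}
\label{eq:struct}
-\vf^k=\bJ\ve^k+\vg^k,\qquad \vg^k:=\bG^k\vu^k .
\end{equation}
In both cases (S1) and (S2),
\begin{equation}
\label{eq:sympl}
\bB\hat\bA+\bA^T\bB=\bB\bE=bb^T\otimes I_n,\qquad \bA\bJ=\bJ\hat\bA .
\end{equation}
For (S2), the second identity follows from $\Pi J=J(I_n-\Pi)$.

For distinct nodes with Lagrange polynomials $\ell_i$, the output defined in \cite{KL18} is
\begin{equation}
\label{eq:old}
\vy_\circ^k=(\bG^k)^T\big((m_{ij})\otimes I_n\big)\ve^k,\qquad
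m_{ij}=\int_0^1\ell_i\ell_j\,d\tau .
\end{equation}
We call it the \emph{one-step output}. For Gauss-Legendre methods $(m_{ij})=B$, and $h\ip{\vy^k_\circ}{\vu^k}$ is also the supplied energy of \cite{MM19}.

\subsection{Differentiation across sampling intervals}

A symbol without the index $k$ denotes the whole sequence, and $\ip{\cdot}{\cdot}$ acts on sequences term by term. Let $(Ta)^k=a^{k+1}$ be the shift and $\Delta=T-1$. The adjoint of an operator $\sum_jC_jT^j$ is $\sum_jC_j^TT^{-j}$. The operators
\[
S_0=0,\qquad S_j=T^{-1}+\dots+T^{-j},\qquad S_{-j}=-(1+T+\dots+T^{j-1})\qquad(j\ge1)
\]
satisfy $\Delta S_j=1-T^{-j}$ for all $j\in\IZ$, and $S_j$ multiplies constant sequences by $j$.

Fix $N\ge1$. In the remainder of this section, sums over $j$ run from $-N$ to $N$. The central difference weights
\[
\alpha_0=0,\qquad \alpha_j=\frac{(-1)^{j+1}\,(N!)^2}{j\,(N-j)!\,(N+j)!}\quad(j\ne0)
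\]
are the derivatives at $0$ of the Lagrange polynomials for the points $-N,\dots,N$. They satisfy $\alpha_{-j}=-\alpha_j$, $|j\alpha_j|\le1$ and
\begin{equation}
\label{eq:exact}
\sum_j\alpha_j\,\psi(j)=\psi'(0)\qquad\text{for all polynomials $\psi$ of degree at most $2N$.}
\end{equation}
Define $\delta=\sum_j\alpha_jT^j$ and $\rho=\sum_j\alpha_jS_j$. Then $\rho$ fixes constant sequences, and
\begin{equation}
\label{eq:rho}
\delta=\Delta\rho,\qquad \delta^*=-\delta,\qquad \rho^*=T\rho=\rho+\delta ,
\end{equation}
where the third relation follows from the first two. Applying $\delta$ to the stage values in \eqref{eq:dyn} eliminates the grid values $x^k$:
\begin{equation}
\label{eq:M}
\bB\,\delta\bX=-h\bM\vf,\qquad
\bM:=\bB(\rho\bE+\delta\bA)=:\sum_j\bM_jT^j .
\end{equation}
The banded operator $\bM$ will take the place of the matrix $(m_{ij})\otimes I_n$.

\subsection{Discrete-time Dirac structure}

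\begin{dfn}[Banded output]
The \emph{discrete-time PH system of bandwidth $N$} consists of \eqref{eq:dyn}, \eqref{eq:struct} and the output
\begin{equation}
\label{eq:new}
\vy^k=(\bG^k)^T(\bM^*\ve)^k=(\bG^k)^T\sum_j\bM_j^T\ve^{k-j}.
\end{equation}
Its \emph{supplied energy} in step $k$ is $\sigma_N^k=h\ip{\vy^k}{\vu^k}$.
\end{dfn}

\begin{thm}[Discrete-time Dirac structure]
\label{thm:dirac}
Let $J$ be constant, $N\ge1$, and let the matrices $\bG^k$ be given. For a scheme (S1) or (S2), the pairs $((\bM\vf,\vy),(\ve,\vu))$ that satisfy \eqref{eq:struct} and \eqref{eq:new} form a Dirac structure over the space of finitely supported sequences. For a general RK method and $J\ne0$, the same construction gives a Dirac structure only if $BA+A^TB=bb^T$.
\end{thm}

\begin{proof}
By \eqref{eq:rho} and \eqref{eq:sympl},
\begin{equation}
\label{eq:Mstar}
\bM^*=(\rho+\delta)\bB\bE-\delta\bA^T\bB=\bB(\rho\bE+\delta\hat\bA),\qquad
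\bM\bJ=\bJ\bM^* .
\end{equation}
Hence $(\bM\bJ)^*=-\bM\bJ$. The set in question is the graph of the map
\[
\bmat{\bM\vf\\ \vy}=\bmat{-\bM\bJ&-\bM\bG\\ \bG^T\bM^*&0}\bmat{\ve\\ \vu},
\]
which is therefore skew-symmetric for the $\ell^2$ product. For a general RK method, the first expression for $\bM^*$ in \eqref{eq:Mstar} remains valid. It gives $\bM\bJ+(\bM\bJ)^*=\delta\,(BA+A^TB-bb^T)\otimes J$, which proves the last claim.
\end{proof}

\subsection{Stored energy and discrete energy balance}

On a finite time interval, summation by parts leaves boundary terms, which we assign to the stored energy. For two sequences $a,w$ put $\beta(a,w)=\sum_jS_j\ip{a}{\bM_jT^jw}$. Then
\[
\Delta\beta(a,w)=\ip{a}{\bM w}-\ip{\bM^*a}{w}.
\]
By \eqref{eq:Mstar}, $\ip{\bM^*\ve}{\bJ\ve}=-\ip{\ve}{\bM\bJ\ve}$, so that $\Delta\beta(\ve,\bJ\ve)=2\ip{\ve}{\bM\bJ\ve}$. Multiplying \eqref{eq:M} by $\ve$ and inserting \eqref{eq:struct} therefore gives
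\begin{equation}
\label{eq:power}
\ip{\ve}{\bB\,\delta\bX}=\sigma_N+h\,\Delta\beta\big(\ve,\vg+\tfrac12\bJ\ve\big).
\end{equation}
The left hand side approximates $\delta\Theta$, where $\Theta^k=\sum_{i=1}^sb_iH(x_i^k)$. To quantify this, let
\begin{align*}
d_j^k&=\ip{\ve^{k+j}-\ve^k}{\bB(\bX^{k+j}-\bX^k)},\\
\theta_j^k&=\Theta^{k+j}-\Theta^k-\tfrac12\ip{\ve^{k+j}+\ve^k}{\bB(\bX^{k+j}-\bX^k)} .
\end{align*}

\begin{dfn}[Stored energy and residual]
The \emph{stored energy} $H_N$ and the \emph{residual} $r_N$ are the sequences
\begin{equation}
\label{eq:HN}
H_N=\rho\,\Theta-\frac14\sum_j\alpha_jS_jd_j-h\,\beta\big(\ve,\vg+\tfrac12\bJ\ve\big),\qquad
r_N=\sum_j\alpha_j\theta_j .
\end{equation}
\end{dfn}

The values $\sigma_N^k$, $H_N^k$ and $r_N^k$ involve only the steps $k-N,\dots,k+N$.

\begin{thm}[Discrete energy balance]
\label{thm:identity}
Let $J$ be constant. Every solution of a scheme (S1) or (S2), with an arbitrary input sequence, satisfies
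\begin{equation}
\label{eq:identity}
H_N^{k+1}-H_N^k=h\ip{\vy^k}{\vu^k}+r_N^k .
\end{equation}
If $H$ is quadratic, then $r_N=0$.
\end{thm}

\begin{proof}
From $T^{-j}d_j=d_{-j}$ we get $\Delta\sum_j\alpha_jS_jd_j=2\sum_j\alpha_jd_j$. Since $\sum_j\alpha_j=0$,
\[
r_N=\delta\Theta-\ip{\ve}{\bB\,\delta\bX}-\frac12\sum_j\alpha_jd_j
=\Delta\Big(\rho\,\Theta-\frac14\sum_j\alpha_jS_jd_j\Big)-\ip{\ve}{\bB\,\delta\bX}.
\]
Now \eqref{eq:power} gives \eqref{eq:identity}. Finally, $\theta_j^k$ is a weighted sum of errors of the trapezoidal rule for the integrals of $\nabla H$ along the segments from $x_i^k$ to $x_i^{k+j}$. These errors vanish if $\nabla H$ is affine.
\end{proof}

\section{Analysis of energy errors}
\label{sec:errors}

We show that $H_N$ and $\sigma_N$ approximate the stored and the supplied energy with the order of the scheme, while the residual can be made far smaller. Afterwards we examine the one-step output.

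\subsection{The banded output}

Let $u=\kappa(t,x)$. For small $h$ we always take the unique solution of the stage equations near $x^k$. The step map $\Phi_h:(t^k,x^k)\mapsto(t^{k+1},x^{k+1})$ is then smooth and locally invertible. We use it to continue the numerical solution by $N$ steps beyond both ends of the time interval considered. Let
\[
W^k=\int_{t^k}^{t^{k+1}}\ip{y}{u}\,dt
\]
be the energy supplied along the exact solution with $x(t^k)=x^k$. The \emph{balance error} after $L$ steps is
\[
\epsilon^L=H(x^L)-H(x^0)-h\sum_{k=0}^{L-1}\ip{\vy^k}{\vu^k}.
\]
It is formed with the original Hamiltonian $H$.

\begin{thm}[Long-time energy balance]
\label{thm:main}
Let $J$ be constant, and let the scheme be of type (S1) or (S2) with order $p\ge2$.

(a) Assume (A1) and fix $N\ge p/2$. There are $C,h_0>0$ such that, for $0<h\le h_0$ and $x^k\in\cK$,
\begin{equation}
\label{eq:consistent}
|H_N^k-H(x^k)|\le Ch^p,\qquad |\sigma_N^k-W^k|\le Ch^{p+1},
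\end{equation}
and $|r_N^k|\le Ch^{2N+1}$. If $x^0,\dots,x^L\in\cK$ and $t=Lh$, then $|\epsilon^L|\le C(h^p+th^{2N})$.

(b) Assume (A2). There are $C,\gamma>0$, independent of $N$ and $h$, such that for $p/2\le N\le\gamma/h$ and $x^k\in\cK$ the estimates \eqref{eq:consistent} hold and $|r_N^k|\le C\,(Nh/(\eu\gamma))^{2N+1}$. If $N=\lfloor\gamma/h\rfloor\ge p/2$, $x^0,\dots,x^L\in\cK$ and $t=Lh$, then
\begin{equation}
\label{eq:main}
|\epsilon^L|\le C\big(h^p+t\,\eu^{-\gamma/h}\big).
\end{equation}
\end{thm}

\begin{proof}
For fixed $N$, the quantities $\sigma_N^k$, $H_N^k$, $r_N^k$ and $W^k$ are smooth functions of the independent variables $(t^k,x^k,h)$. By (A1), their derivatives are bounded uniformly for $x^k\in\cK$ and small $|h|$. By Taylor's theorem, it suffices to verify the order statements of Steps 1--3 at a fixed point $\zeta=(t^k,x^k)$.

\emph{Step 1: the residual.} Since $\Phi_0$ is the identity, the operation $\psi(\zeta,h)\mapsto\psi(\Phi_h(\zeta),h)-\psi(\zeta,h)$ maps $h^lC^\infty$ into $h^{l+1}C^\infty$. For smooth $\psi$, the $(l+1)$-st difference of the sequence $j\mapsto\psi(\Phi_h^j(\zeta),h)$ is thus $\cO(h^{l+1})$. Consequently:
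\begin{quote}
$(*)$ The Taylor coefficient of $h^l$ in $\psi(\Phi_h^j(\zeta),h)$ is a polynomial in $j\in\IZ$ of degree at most $l$.
\end{quote}
This applies to $\bX^{k+j}$ and $\ve^{k+j}$. We can write $\theta_j^k$ as a quadratic form in $\bX^{k+j}-\bX^k$ whose coefficients are smooth in $(\bX^k,\bX^{k+j})$. All Taylor coefficients of $\bX^{k+j}-\bX^k$ vanish at $j=0$. So the coefficient of $h^l$ in $\theta_j^k$ is a polynomial in $j$ of degree at most $l$ that is divisible by $j^2$. By \eqref{eq:exact},
\begin{equation}
\label{eq:r}
r_N^k=\cO(h^{2N+1})\qquad(N\ge1).
\end{equation}
Moreover, the operators $\delta$ for the bandwidths $N$ and $N-1$ agree on polynomial sequences of degree at most $2N-2$. Since $\delta=\rho\Delta$, the two operators $\rho$ agree up to degree $2N-3$. With $(*)$, \eqref{eq:new} and \eqref{eq:Mstar} we obtain
\begin{equation}
\label{eq:dsigma}
\sigma_N^k-\sigma_{N-1}^k=\cO(h^{2N-1})\qquad(N\ge2).
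\end{equation}

\emph{Step 2: the supplied energy.} Let $2N\ge p$. Append the equation $\dot z=\nabla H(x)$ to the system. In case (S2), put each coordinate of $z$ into the group opposite to that of the corresponding coordinate of $x$. The stage values of $z$ are $\bZ^k=\one\otimes z^k+h\hat\bA\ve^k$. As in \eqref{eq:M}, and by \eqref{eq:Mstar}, $\bB\,\delta\bZ=h\bM^*\ve$. Therefore
\begin{equation}
\label{eq:sigmaZ}
\sigma_N^k=\ip{\vg^k}{\bB(\delta\bZ)^k}.
\end{equation}
Let $F$ and $\varphi_t$ be the vector field and the flow of the enlarged autonomous system with state $\eta=(t,x,z)$. Write $\bZ^k=\bZ(\eta^k,h)$. The scheme has order $p$, so $\bZ^{k+j}=\bZ(\varphi_{jh}(\eta^k),h)+\cO(h^{p+1})$ for $|j|\le N$. We expand $\tau\mapsto\bZ(\varphi_\tau(\eta^k),h)$ up to degree $2N$ and apply \eqref{eq:exact}:
\begin{equation}
\label{eq:Xi}
(\delta\bZ)^k=h\,\Xi+\cO(h^{p+1}),\qquad \Xi=\partial_\eta\bZ(\eta^k,h)\,F(\eta^k).
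\end{equation}
Differentiating the scheme with respect to its initial value gives the same scheme applied to the variational equation $\dot\xi=F'(\eta)\xi$, with $\xi$ partitioned like $\eta$. Hence $\Xi$ is the vector of stage values of the $z$-part $\xi_z$ for the initial value $\xi(t^k)=F(\eta^k)$. The exact solution for this initial value is $\xi(t)=F(\eta(t))$, so $\xi_z(t)=\nabla H(x(t))$. Finally, append the scalar equation $\dot w=\ip{G(x)\kappa(t,x)}{\xi_z}$. Its exact increment is $W^k$, and its numerical increment is $h\ip{\vg^k}{\bB\,\Xi}$. They differ by $\cO(h^{p+1})$. With \eqref{eq:sigmaZ} and \eqref{eq:Xi},
\begin{equation}
\label{eq:sigma}
\sigma_N^k=W^k+\cO(h^{p+1}).
\end{equation}

\emph{Step 3: the stored energy.} We claim that
\begin{equation}
\label{eq:dH}
H_N^k-H(x^k)=\cO(h^p)\quad(2N\ge p),\qquad
H_N^k-H_{N-1}^k=\cO(h^{2N-2})\quad(N\ge2).
\end{equation}
Let $Q^k$ be one of the two differences and $\mu$ the claimed order. By \eqref{eq:balance}, $H(x^{k+1})-H(x^k)=W^k+\cO(h^{p+1})$. So \eqref{eq:identity}, \eqref{eq:r}, \eqref{eq:dsigma} and \eqref{eq:sigma} give
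\begin{equation}
\label{eq:dQ}
Q^{k+1}-Q^k=\cO(h^{\mu+1})
\end{equation}
for \emph{every} smooth $G$ and $\kappa$, uniformly on compact sets. We use this freedom to bring the system to rest.

At rest, $Q^k=0$. Indeed, suppose that $\vf=0$ in the steps $k-N,\dots,k+N$. In these steps $\bX=\one\otimes x^k$, $\ve=\one\otimes\nabla H(x^k)$ and $\vg=-\bJ\ve$. Then \eqref{eq:HN} gives
\[
H_N^k=H(x^k)+\frac h2\Big\langle\ve^k,\sum_jj\bM_j\,\bJ\ve^k\Big\rangle .
\]
Regard $\delta$ and $\rho$ as Laurent polynomials in $T$. We have $\delta'(1)=\rho(1)=1$, and $\rho(T^{-1})=T\rho(T)$ yields $\rho'(1)=-\frac12$. Thus $\sum_jj\bM_j=\bB(\bA-\frac12\bE)$. The order conditions $b^TA\one=b^T\hat A\one=\frac12$ show that the last term vanishes, so $H_N^k=H(x^k)$. The same holds for $H_{N-1}^k$.

Now let $(t^k,x^k)$ be arbitrary. Choose a small $\tau_0>0$, independent of $h$, and a smooth function $\chi:\IR\to[0,1]$ which equals $1$ for $t\le t^k+\tau_0/4$ and $0$ for $t\ge t^k+\tau_0/2$. The equation
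\[
\dot x=\chi(t)\,\big(J\nabla H(x)+G(x)\kappa(t,x)\big)
\]
is again of the form \eqref{eq:ph}, with the same $J$ and $H$, the input matrix $I_n$ and the input law $\chi G\kappa+(\chi-1)J\nabla H$. The input enters \eqref{eq:HN} only through $\vg$, so for small $h$ this system has the same value $Q^k$. During $L_0=\lceil\tau_0/h\rceil$ steps, its numerical solution stays in a small ball around $x^k$, where \eqref{eq:dQ} holds uniformly. At the end it is at rest, so $Q^{k+L_0}=0$. Summing \eqref{eq:dQ} gives $Q^k=\cO(L_0h^{\mu+1})=\cO(h^\mu)$, which is \eqref{eq:dH}.

Summation of \eqref{eq:identity} gives
\begin{equation}
\label{eq:sum}
\epsilon^L=\big(H(x^L)-H_N^L\big)-\big(H(x^0)-H_N^0\big)+\sum_{k=0}^{L-1}r_N^k ,
\end{equation}
and (a) follows.

\emph{Step 4: analytic data.} Assume (A2), fix $(t^k,x^k)\in\IR\times\cK$, and let $h$ be complex. In this step, the constants do not depend on the point or on the bandwidth. For small $|h|$, the stage equations of $\Phi_h$ are a contraction, and so are those of $\Phi_h^{-1}$, which have $\bA-\bE$ in place of $\bA$. Each step and each stage moves the point by at most $C|h|$. Hence there is $a>0$ with the following property. For all $\nu\ge1$ and $|h|\le a/\nu$, the stages of the steps $k-\nu,\dots,k+\nu$ are holomorphic in $h$ and lie within distance $R/2$ of $(t^k,x^k)$.

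On this disc, $\Theta$, $\ve$, $\vg$ and the $d_j$ that occur are bounded, and $|\theta_j^k|\le C|j||h|$. For bandwidth $\nu$ we have $|j\alpha_j|\le1$ and $\|\bM_j\|\le C\nu$, and $\beta$ consists of $\nu(\nu+1)$ products. Thus
\[
|r_\nu^k|\le C,\qquad |H_\nu^k|+|\sigma_\nu^k/h|\le C\nu^3\qquad(|h|\le a/\nu).
\]
The orders of vanishing at $h=0$ are known from \eqref{eq:r}, \eqref{eq:dsigma} and \eqref{eq:dH}. For $0<h\le a/\nu$, the Schwarz lemma gives $|r_\nu^k|\le C(\nu h/a)^{2\nu+1}$ and, if $\nu\ge2$,
\[
|H_\nu^k-H_{\nu-1}^k|+h^{-1}|\sigma_\nu^k-\sigma_{\nu-1}^k|\le C\nu^3(\nu h/a)^{2\nu-2}.
\]
Put $N_0=\lceil p/2\rceil$ and $\gamma=a/\eu$, where $a$ is so small that (a) applies to $N_0$ for $h\le\gamma$. For $N_0\le N\le\gamma/h$,
\[
\sum_{\nu=N_0+1}^N\nu^3(\nu h/a)^{2\nu-2}\le(h/a)^p\sum_{\nu=1}^\infty\nu^{p+3}\,\eu^{\,p+2-2\nu}\le Ch^p .
\]
Together with (a) for $N_0$, this proves \eqref{eq:consistent} uniformly in $N$. For $N=\lfloor\gamma/h\rfloor$ we have $|r_N^k|\le C\eu^{-2N-1}\le C\eu^{1-2\gamma/h}\le C'h\,\eu^{-\gamma/h}$, and \eqref{eq:sum} gives \eqref{eq:main}.
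\end{proof}

\begin{rmk}
The theorem applies to each subsystem of a network separately. Suppose that the input is produced by further differential equations, integrated with the same scheme. Append their states to $x$, leave $H$ unchanged, and extend $J$ by zeros and $G$ by an identity block. The additional efforts vanish, so they contribute to neither $\sigma_N$ nor $H_N$. The enlarged system has to satisfy (A1) or (A2), but the environment needs no PH structure.
\end{rmk}

\begin{rmk}
The output \eqref{eq:new} serves to account for the exchanged energy. It is not fed back, since feedback laws are evaluated at the stage values. We do not claim that $\bM$ is positive definite, or that $H_N$ is bounded from below for arbitrary input sequences.
\end{rmk}

\subsection{The one-step output}

We return to collocation with distinct points $c_1,\dots,c_s\in[0,1]$ and the output \eqref{eq:old}. A balance that holds for a given $H$ and all $J$, $G$ must hold for the \emph{storage element}
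\begin{equation}
\label{eq:storage}
\dot x=u,\qquad y=\nabla H(x).
\end{equation}
We call its discretization \emph{passive} if, for some $h>0$, there is a function $V:\IR^n\to\IR$ such that
\begin{equation}
\label{eq:passive}
V(x^{k+1})-V(x^k)\le h\ip{\vy_\circ^k}{\vu^k}\qquad\text{for all }x^k,\ \vu^k,
\end{equation}
and \emph{lossless} if this holds with equality. No regularity of $V$ is assumed. We write $\cP_d$ for the polynomials of degree at most $d$, and $P_d$ for the Legendre polynomials on $[0,1]$ with $P_d(1)=1$.

\begin{thm}[Lossless and passive collocation]
\label{thm:rigid}
Let $H\in C^1(\IR^n)$ have a strict local minimum.

(a) The discretized storage element is lossless if and only if $H$ is quadratic and the $c_i$ are the Gauss-Legendre points.

(b) Exclude the case $s=1$, $c_1>\frac12$. The discretized storage element is passive if and only if $H$ is quadratic and the $c_i$ are the zeros of $P_s-\lambda P_{s-1}$ for some $\lambda\in[0,1]$.\footnote{These are the points of the algebraically stable collocation methods, cf.\ \cite{HW96}, Section IV.12, and the sufficiency part is classical. The value $\lambda=1$ gives Radau IIA.}

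Under these conditions, the equality or inequality holds with $V=H$ for all $h>0$, $G(x)$ and state-dependent $J(x)$.
\end{thm}

\begin{proof}
For \eqref{eq:storage}, every $z\in\cP_s^n$ occurs as the collocation polynomial in normalized time. With $\mathcal I$ the interpolation at the $c_i$, the supplied energy minus the increment of $H$ is
\[
D_H(z)=\int_0^1\ip{\mathcal I[\nabla H(z)]}{z'}\,d\tau-H(z(1))+H(z(0)).
\]

\emph{Reduction to one variable.} Assume \eqref{eq:passive}. For $z=x+\tau v$ the supplied energy is $\sum_ib_i\ip{\nabla H(x+c_iv)}{v}$. Divide a segment from $x$ to $\tilde x$ into equal pieces, add the inequalities and refine. This gives $V(\tilde x)-V(x)\le H(\tilde x)-H(x)$. Exchanging $x$ and $\tilde x$ shows that $V-H$ is constant. Hence $D_H\ge0$, and $D_H=0$ in the lossless case.

These properties pass to translates of $H$, to its convolutions $H_\eta$ with nonnegative mollifiers, and to the restrictions $\phi(\xi)=H_\eta(x+\xi v)$, $\xi\in\IR$. As $H$ is not concave, some such $\phi$ has $\phi''>0$ at some point. If every such $\phi$ satisfies $\phi'''=0$, then all $H_\eta$ are quadratic, and so is their limit $H$.

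\emph{The points.} Let $q$ be the quadratic form $D_\phi$ for $\phi(\xi)=\xi^2/2$. Since $D_\phi=0$ for affine $\phi$, we have in general $D_\phi(\xi+\varepsilon z)=\varepsilon^2\phi''(\xi)q(z)+\cO(\varepsilon^3)$. So $q\ge0$ on $\cP_s$, and $q=0$ in the lossless case. Let $\omega=\prod_i(\tau-c_i)$, and let $z_s$ be the coefficient of $\tau^s$ in $z$. Then $z-\mathcal Iz=z_s\omega$, and
\[
q(z)=-z_s\int_0^1\omega z'\,d\tau .
\]
For $w\in\cP_{s-1}$, the function $\mu\mapsto q(\tau^s+\mu w)$ is affine and nonnegative, hence constant. Thus $\omega$ is orthogonal to $\cP_{s-2}$, and it is a positive multiple of some $P_s-\lambda P_{s-1}$. It follows that $q(z)$ is a positive multiple of $\lambda z_s^2$. Hence $\lambda\ge0$, with $\lambda=0$ in the lossless case. From $\omega(1)\ge0$ we get $\lambda\le1$. The case excluded in (b) is $s=1$, $\lambda>0$.

\emph{The energy.} Let $\cE[g]=\sum_ib_ig(c_i)-\int_0^1g\,d\tau$. This error vanishes on $\cP_{\nu-1}$ but not on $\cP_\nu$, where $\nu=2s$ if $\lambda=0$ and $\nu=2s-1$ if $\lambda>0$. In particular, it vanishes on $\cP_{2s-2}$, so that $(m_{ij})=B$ and $D_\phi(z)=\cE[(\phi\circ z)']$. Put $d=s$ if $\lambda=0$ and $d=s-1$ if $\lambda>0$. For $z\in\cP_d$ we have $q(z)=0$, and therefore
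\[
0\le D_\phi(\xi+\varepsilon z)=\tfrac16\varepsilon^3\phi'''(\xi)\,\cE[(z^3)']+\cO(\varepsilon^4)
\]
for both signs of $\varepsilon$. The cubes of the polynomials $(\tau-\mu)^d$, $\mu\in\IR$, span $\cP_{3d}$. If $3d-1\ge\nu$, we can thus choose $z$ with $\cE[(z^3)']\ne0$, and $\phi'''=0$ follows. This covers $\lambda=0$ for all $s$, and $\lambda>0$ for $s\ge3$.

There remains $s=2$, $\lambda>0$, where $\cE[\tau^3]=\frac12q(\tau^2)>0$. Here $q\ne0$ implies $\phi''\ge0$. For $\mu\in\IR$,
\[
0\le D_\phi\big(\xi+\varepsilon\tau+\tfrac12\mu\varepsilon^2\tau^2\big)
=\tfrac16\varepsilon^4\,\cE[\tau^3]\,\big(\phi''''+6\mu\phi'''+3\mu^2\phi''\big)(\xi)+\cO(\varepsilon^5).
\]
Hence $\psi=\phi''+1\ge1$ satisfies $\psi''+6\mu\psi'+3\mu^2\psi\ge0$. The choice $\mu=-\psi'/\psi$ gives $\psi\psi''\ge3(\psi')^2$, which means $(\psi^{-2})''\le0$. A positive concave function on $\IR$ is constant, so again $\phi'''=0$.

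\emph{Sufficiency.} For the stated points $(m_{ij})=B$. The terms containing $J(x_i^k)$ drop out by skew-symmetry, and $h\ip{\vy_\circ^k}{\vu^k}-H(x^{k+1})+H(x^k)=D_H(z)$ for the collocation polynomial $z$. A quadratic $H$ with a strict minimum has a positive definite Hessian. Diagonalizing it shows that $D_H$ is a positive combination of values of $q$. So $D_H\ge0$, with equality if $\lambda=0$.
\end{proof}

The exception in (b) is needed: the implicit Euler method ($s=1$, $c_1=1$) is passive for every convex $H$.

Theorem \ref{thm:rigid} admits arbitrary input sequences. The next result shows that the one-step output also drifts under a fixed analytic input.

\begin{thm}[Drift of the one-step output]
\label{thm:drift}
Let $H\in C^\infty(\IR^n)$, and let $\xi:\IR\to\IR^n$ be a $2\pi$-periodic trigonometric polynomial. Apply the $s$-stage Gauss-Legendre method to \eqref{eq:storage} with $u=\dot\xi$, $x^0=\xi(0)$ and $h=2\pi/L$. For large $L$ the numerical solution is $L$-periodic, while the energy supplied in each period is
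\begin{equation}
\label{eq:drift}
h\sum_{k=0}^{L-1}\ip{\vy_\circ^k}{\vu^k}
=\frac{(-1)^s(s!)^2\,h^{2s}}{(2s)!\,(2s+1)!}\int_0^{2\pi}\ip{\nabla H(\xi)}{\xi^{(2s+1)}}\,dt+o(h^{2s}).
\end{equation}
If $H$ is not quadratic, $\xi$ can be chosen so that the integral is nonzero, with either sign.
\end{thm}

\begin{proof}
If $L$ exceeds the degree of $\xi$, then $\sum_{k=0}^{L-1}\dot\xi(t^k+c_ih)=0$, which gives periodicity. Let $\tilde x$ be the piecewise polynomial collocation solution. The energy supplied in a step is the Gauss quadrature of $(H\circ\tilde x)'$, whose integral over a period is zero. By the error formula of Gauss quadrature, the left hand side of \eqref{eq:drift} equals
\[
-C_sh^{2s}\sum_{k=0}^{L-1}h\,(H\circ\tilde x)^{(2s+1)}(\tau_k),\qquad
C_s=\frac{(s!)^4}{(2s+1)\,((2s)!)^3},
\]
with $\tau_k\in(t^k,t^{k+1})$. Since $\tilde x'$ interpolates $\dot\xi$, the derivatives $\tilde x^{(l)}$ converge uniformly to $\xi^{(l)}$ for $l\le s$. They vanish for $l>s$. In Fa\`a di Bruno's formula for $(H\circ\xi)^{(2s+1)}$, each term contains at most one derivative of $\xi$ of order greater than $s$. Removing the terms that contain one, we find that the sum converges to
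\[
\int_0^{2\pi}\Big((H\circ\xi)^{(2s+1)}-\sum_{l=0}^s\binom{2s+1}{l}\ip{(\nabla H\circ\xi)^{(l)}}{\xi^{(2s+1-l)}}\Big)dt .
\]
The first term integrates to zero. Integration by parts and $\sum_{l=0}^s(-1)^l\binom{2s+1}{l}=(-1)^s\binom{2s}{s}$ give \eqref{eq:drift}. For $\xi=x+\varepsilon(\cos t+\sin2t)\,v$, Taylor expansion yields
\[
(-1)^s\int_0^{2\pi}\ip{\nabla H(\xi)}{\xi^{(2s+1)}}\,dt
=\frac\pi2\,(4^s-1)\,\varepsilon^3\,H'''(x)[v,v,v]+\cO(\varepsilon^4).
\]
If $H$ is not quadratic, the coefficient of $\varepsilon^3$ is nonzero for some $x$ and $v$.
\end{proof}

\section{Examples}
\label{sec:examples}

The first example compares the two outputs. The other two mark the limits of Theorem \ref{thm:main}. They have $u=0$, so the supplied energy vanishes for \emph{every} definition of the output.

\subsection{Energy supplied to a nonlinear storage element}
\label{subsec:mid}

For the implicit midpoint rule, $\bM=\bM^*=\rho+\frac12\delta$. With $N=2$, the output is
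\[
\vy^k=\tfrac1{24}(\bG^k)^T\big(-\ve^{k-2}+6\ve^{k-1}+14\ve^k+6\ve^{k+1}-\ve^{k+2}\big).
\]
Consider \eqref{eq:storage} with $H=x^2/2+x^3/6$, $\xi=\cos t+\sin2t$, $u=\dot\xi$ and $h=2\pi/L$, $L>6$. Up to a constant, the stage values are $a_1\cos t+a_2\sin2t$ at $t=t^k+h/2$, where $a_l=\frac{lh}2\cot\frac{lh}2$. The state is periodic, so an exact balance would require zero net supply. By discrete orthogonality, the energy supplied per period is
\[
\tfrac\pi2\,a_1\big(a_1\,\mu(2h)-a_2\,\mu(h)\big).
\]
Here $\mu=1$ for the one-step output, and $\mu(\vartheta)=\cot\frac\vartheta2\,\sum_{j=1}^N\alpha_j\sin j\vartheta$ is the symbol of $\bM$ for the banded output. The leading terms are as follows.
\begin{center}
\begin{tabular}{lccc}
\hline
output & one-step & $N=2$ & $N=3$\\
\hline
net supply per period & $\pi h^2/8$ & $-\pi h^4/4$ & $-9\pi h^6/40$\\
\hline
\end{tabular}
\end{center}
All three values belong to the same second-order numerical solution.

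\subsection{The exponentially small term}

Let $x=(q,w)$ and $H=w+U(q)$ with $U'(q)=\sum_{\nu\ge1}\eu^{-\nu}\cos\nu q$. With the canonical matrix $J$, the equations are $\dot q=1$, $\dot w=-U'(q)$. Assumption (A2) holds for $\cK=\IR\times[-1,1]$. Take any scheme (S1) or (S2), with $q$ in the first group, $w^0=0$ and $h=2\pi/L$. In each block of $L$ steps, $H$ changes by
\[
-2\pi\operatorname{Re}\sum_{l\ge1}\eu^{-lL}\,\eu^{\iu lLq^0}\,\tilde b_l,\qquad
\tilde b_l=\sum_{i=1}^sb_i\,\eu^{2\pi\iu lc_i}.
\]
There is an $l\in\{1,\dots,s\}$ with $\tilde b_l\ne0$. Otherwise $\sum_ib_i\psi(\eu^{2\pi\iu c_i})=\psi(0)$ would hold for all polynomials $\psi$ of degree at most $s$, which fails for $\psi(z)=\prod_i(z-\eu^{2\pi\iu c_i})$. The maximum modulus of a periodic function is at least the modulus of each Fourier coefficient. For a suitable $q^0$ and all positive multiples $t=kh$ of $2\pi$, we therefore have
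\[
|H(x^k)-H(x^0)|\ge\tfrac12|\tilde b_l|\;t\,\eu^{-2\pi l/h}.
\]
Under (A2), the second term in \eqref{eq:main} is thus optimal up to the constants $C$ and $\gamma$.

\subsection{State-dependent interconnection}

Take $H$ and $\xi$ from Section \ref{subsec:mid}. For the state $(x,\vartheta,w)\in\IR^3$ define
\[
\bar H=H(x)+w,\qquad F=\big(\dot\xi(\vartheta),\,1,\,-H'(x)\dot\xi(\vartheta)\big)^T,\qquad
\bar J=Fv^T-vF^T,
\]
with $v=(0,0,1)^T$. Then $\bar J$ is skew-symmetric and $\bar J\nabla\bar H=F$. All data are analytic, and they are bounded near any set on which $x$ and $w$ are bounded. Apply a Gauss-Legendre method with $h=2\pi/L$, starting from $(\xi(0),0,0)$. The component $x^k$ is periodic, and in each period $w$ decreases by the amount \eqref{eq:drift}. Since $H$ is cubic, the last formula in the proof of Theorem \ref{thm:drift} has no remainder, so this amount is of exact order $h^{2s}$. The energy error reaches size one at a time of order $h^{-2s}$. Hence \eqref{eq:main} does not extend to general state-dependent interconnection matrices.

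\section{Conclusions}
\label{sec:concl}

With the one-step output, the exact energy balance of Gauss-Legendre collocation is confined to quadratic energies, and every other smooth storage element drifts under a suitable periodic input. For a constant interconnection matrix, this drift is due to the pairing of the port variables. The banded pairing defines a Dirac structure for the same numerical solution and approximates the supplied energy with the same order. Under (A2), and while the solution stays in $\cK$, it keeps the balance error at $\cO(h^p)$ for exponentially long times.

Two questions remain open. One is to identify the state-dependent interconnection matrices for which a long-time balance survives. The other concerns spatially discretized distributed-parameter systems, for which one would need constants that do not depend on the stiffness.

\end{document}
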